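\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\begin{document}

\title{A Simple Proof of the Logarithmic Approximability of\\
Two-stage Selection and Spanning Tree Problems under Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the two-stage selection and spanning tree problems with $K$ second-stage cost scenarios. Goerigk, Kasperski and Zieli\'nski approximated these problems within $O(\log n+\log K)$ by randomized rounding of linear programs. Here a short, elementary proof of their result is given. One greedy algorithm handles both problems under the expectation, the maximum and the Conditional Value at Risk (CVaR). Its analysis consists of one averaging inequality and a harmonic sum. The algorithm is deterministic, works for every matroid, and has a ratio that does not depend on the risk level of CVaR.
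\end{abstract}

\textbf{Keywords:} two-stage problems; robust optimization; conditional value at risk; greedy algorithm; matroids

\section{Introduction}

In a two-stage problem some elements of a solution are bought today at known prices, and the missing ones are bought after one of $K$ cost scenarios has occurred. The uncertain part of the cost can be measured by its expectation, by its maximum, or by the Conditional Value at Risk~\cite{RU00}, which lies between the two. Even easy problems become hard in this setting. When $K$ is a part of the input, selecting $p$ out of $n$ items and finding a spanning tree on $n$ nodes are both hard to approximate within a constant multiple of $\log n$~\cite{FFK06,KZ11,KZ17,GKZ18}.

The main positive result of Goerigk, Kasperski and Zieli\'nski~\cite{GKZ18} is that an $O(\log n+\log K)$-approximate solution can be found in polynomial time with high probability. They prove this for the selection problem with the expectation (Theorem~9) and for the spanning tree problem with the maximum and the expectation (Theorems~17 and~18). They then deduce it for CVaR with a fixed risk level (Corollaries~4 and~10). Their argument builds on~\cite{DRS05,KZ11,KZ17}. Expensive elements are removed by a binary search, a linear program is solved (of exponential size in the case of trees), and its solution is rounded repeatedly at random. Feasibility requires a lemma on the progress made in one round together with a Chernoff bound, and the cost requires another Chernoff bound. The existence of deterministic algorithms is posed in~\cite{GKZ18} as an open question.

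For the expectation alone there is a shorter route. One can apply Wolsey's theorem on the greedy algorithm for submodular cover~\cite{W82} to a sum of rank functions, as Gupta, Talwar and Wieder~\cite{GTW14} did for a multistage matroid problem. This even gives the ratio $O(\log K)$, so we claim no new bound for the expectation. However, that reduction needs a linear objective, so it does not cover the maximum. For the maximum, all the proofs of a logarithmic ratio that we know of use randomized rounding. Related work treats different models, for example robust covering with uniformly inflated costs~\cite{GNR09} and two-stage reward maximization in matroids~\cite{ZGDS}.

In this paper we prove all five statements of~\cite{GKZ18} listed above by one greedy argument. It uses no linear program, no randomness and no guess of the optimal cost, and it does not rely on Wolsey's theorem. The pattern is that of the classical analysis of the greedy algorithm for set cover~\cite{C79,W82}, and progress is measured by a sum of ranks as in~\cite{GTW14}. Replacing a maximum with a changing weighted average is also a familiar device (see, e.g.,~\cite{PST95}). Our contribution is the choice of the weights. For the maximum, \emph{the weight of a scenario is the number of elements it still lacks}. With this choice every greedy step can be compared directly with the optimum, and the cost in each scenario is bounded by a harmonic sum. Capping the weights gives CVaR and the expectation.

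Section~\ref{secproblem} defines the problem and Section~\ref{secprop} records two standard facts. The algorithm and its analysis are given in Section~\ref{secgreedy} and applied to selection and spanning trees in Section~\ref{secappl}. Section~\ref{secconcl} contains a summary.

\section{Problem formulation}
\label{secproblem}

Both problems are special cases of finding a base of a \emph{matroid}. Recall that a matroid is a nonempty family of subsets of a finite set $E$, called \emph{independent}, which is closed under taking subsets and has the \emph{augmentation property}: if $I,J$ are independent and $|I|<|J|$, then $I+e$ is independent for some $e\in J\setminus I$. Here $I+e$ stands for $I\cup\{e\}$. By this property all maximal independent subsets of a set $S\subseteq E$ have the same size, denoted by $\rank(S)$. Let $r=\rank(E)\geq 1$. A \emph{base} is an independent set of size $r$.

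Each element $e\in E$ has a first-stage cost $C_e\geq 0$ and a second-stage cost $c_{ej}\geq 0$ under scenario $j\in[K]=\{1,\dots,K\}$, whose probability is $p_j>0$. We write $C(X)=\sum_{e\in X}C_e$ and $c_j(Y)=\sum_{e\in Y}c_{ej}$. An independent set $X$ is bought in the first stage, and completing it under scenario $j$ costs
$$Q_j(X)=\min\{c_j(Y): Y\subseteq E\setminus X,\ X\cup Y \text{ is a base}\}.$$
The two-stage problem is
\begin{equation}
\label{problem}
\OPT=\min_{X \text{ independent}}\ C(X)+{\bf F}\big(Q_1(X),\dots,Q_K(X)\big).
\end{equation}
The risk measure ${\bf F}$ is specified by positive numbers $u_1,\dots,u_K$ whose sum is at least~1. For $\pmb{z}\in\mathbb{R}^K_{\geq 0}$ and $[t]^+=\max\{t,0\}$, we set
\begin{equation}
\label{risk}
{\bf F}(\pmb{z})=\inf_{\gamma\in\mathbb{R}}\Big(\gamma+\sum_{j\in[K]}u_j[z_j-\gamma]^+\Big).
\end{equation}
This formula covers the three problems considered in~\cite{GKZ18}:
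\begin{itemize}
\item $\textsc{TSt-CVaR}_\alpha$, $\alpha\in[0,1)$. For $u_j=p_j/(1-\alpha)$, formula~(\ref{risk}) is the definition of ${\bf CVaR}_\alpha$.
\item \textsc{TSt-E}. For $u_j=p_j$ we get the expectation $\sum_j p_jz_j$, attained at $\gamma=0$.
\item \textsc{TSt-R}. For $u_j=1$ we get the maximum $\max_j z_j$, attained at $\gamma=\max_j z_j$.
\end{itemize}

\section{Two general properties}
\label{secprop}

The first observation is the easy half of the well-known dual description of CVaR.

\begin{obs}
\label{obsrisk}
If $0\leq q_j\leq u_j$ for all $j\in[K]$ and $\sum_j q_j\leq 1$, then $\sum_j q_jz_j\leq{\bf F}(\pmb{z})$.
\end{obs}
\begin{proof}
Since $\sum_j u_j\geq 1$, no negative $\gamma$ is better than $\gamma=0$ in~(\ref{risk}). For $\gamma\geq 0$ we have
$\sum_j q_jz_j\leq\sum_j q_j(\gamma+[z_j-\gamma]^+)\leq\gamma+\sum_j u_j[z_j-\gamma]^+$.
\end{proof}

Call an element $e$ \emph{useful} for $S\subseteq E$ if $\rank(S+e)=\rank(S)+1$.

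\begin{obs}
\label{obsmat}
Let $X\subseteq S\subseteq E$, where $X$ is independent.
\begin{itemize}
\item[(a)] Every base contains at least $r-\rank(S)$ elements useful for $S$.
\item[(b)] If $e$ is useful for $S$, then $X+e$ is independent.
\item[(c)] If $\rank(S)=r$, then $X$ can be completed to a base by elements of $S$.
\end{itemize}
\end{obs}
\begin{proof}
Extend $X$ to a maximal independent subset $I$ of $S$. If $\rank(S)=r$, then $I$ is a base, which gives~(c). By the augmentation property, $e$ is useful for $S$ exactly when $e\notin I$ and $I+e$ is independent. This gives~(b). It also gives~(a), because $I$ can be augmented with $r-|I|$ elements of any base.
\end{proof}

\section{Approximability of the two-stage matroid problem}
\label{secgreedy}

The algorithm builds a first-stage set $X$ and second-stage sets $Y_1,\dots,Y_K$. For the current sets, let
$$d_j=r-\rank(X\cup Y_j),\qquad D=\sum_{j\in[K]}d_j,\qquad w_j=\min\{d_j,\,u_jD\}.$$
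So scenario $j$ lacks $d_j$ elements and has weight $w_j$. For the maximum, simply $w_j=d_j$. Let $A_j$ be the set of elements useful for $X\cup Y_j$, and let $k_e$ be the number of scenarios $j$ with $e\in A_j$. All these quantities are recomputed after each move of Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\DontPrintSemicolon
$X,Y_1,\dots,Y_K\leftarrow\emptyset$\;
\While{$D>0$}{
 make a move of the smallest \emph{price} among the following:\;
 \quad add to $X$ an element $e$ with $k_e\geq 1$, at price $DC_e/k_e$\;
 \quad add to some $Y_j$ an element $e\in A_j$, at price $w_jc_{ej}$\;
}
\Return{$X$}\;
\caption{A greedy algorithm for problem~(\ref{problem})}
\label{alg}
\end{algorithm}

By Observation~\ref{obsmat}(a), a move exists whenever $D>0$. Every move decreases $D$, so there are at most $rK$ moves. Each of them can be found with $O(K|E|)$ independence tests and arithmetic operations. By Observation~\ref{obsmat}(b) the set $X$ stays independent, and by Observation~\ref{obsmat}(c) the final sets satisfy
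\begin{equation}
\label{recourse}
Q_j(X)\leq c_j(Y_j),\qquad j\in[K].
\end{equation}

\begin{lem}
\label{lemprice}
Every move made by Algorithm~\ref{alg} has price at most $\OPT$.
\end{lem}
\begin{proof}
Let $\lambda\geq 0$ be the smallest price in some iteration. Then $\lambda k_e\leq DC_e$ for all $e\in E$, and $\lambda\leq w_jc_{ej}$ for all $j\in[K]$ and $e\in A_j$. Let $X^*$ be an optimal solution, with optimal completions $Y_1^*,\dots,Y_K^*$. By Observation~\ref{obsmat}(a), $d_j\leq|X^*\cap A_j|+|Y_j^*\cap A_j|$. Summing over $j$ and multiplying by $\lambda$, we obtain
$$\lambda D\leq\sum_{e\in X^*}\lambda k_e+\sum_{j\in[K]}\lambda\,|Y_j^*\cap A_j|
\leq D\Big(C(X^*)+\sum_{j\in[K]}\frac{w_j}{D}\,c_j(Y_j^*)\Big)\leq D\cdot\OPT.$$
The last inequality is Observation~\ref{obsrisk}, which applies because $w_j/D\leq u_j$ and $\sum_j w_j\leq D$.
\end{proof}

Let $H_N=1+\frac12+\dots+\frac1N$ and $H_0=0$.

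\begin{thm}
\label{thmmain}
Algorithm~\ref{alg} approximates problem~(\ref{problem}) within $H_r+H_{rK}\leq 2+2\ln r+\ln K$.
\end{thm}
\begin{proof}
We distinguish three types of moves and apply Lemma~\ref{lemprice} to each, with all quantities taken just before the move:
\begin{center}
\begin{tabular}{rlll}
(i) & $e$ is added to $X$: & $C_e\leq\OPT\cdot k_e/D$, & and $D$ drops by $k_e$;\\[0.5ex]
(ii) & $e$ is added to $Y_j$, $w_j=u_jD<d_j$: & $u_jc_{ej}\leq\OPT/D$, & and $D$ drops by 1;\\[0.5ex]
(iii) & $e$ is added to $Y_j$, $w_j=d_j$: & $c_{ej}\leq\OPT/d_j$, & and $d_j$ drops by 1.
\end{tabular}
\end{center}
At the end write $c_j(Y_j)=a_j+b_j$, where $a_j$ comes from moves of type~(ii) and $b_j$ from moves of type~(iii). The counters $D$ and $d_j$ start at $rK$ and $r$, respectively, and never increase. When a counter drops from $N$ to $N-k$, we have $k/N\leq H_N-H_{N-k}$. Hence the bounds above telescope to
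$$C(X)+\sum_{j\in[K]}u_ja_j\leq H_{rK}\,\OPT\qquad\text{and}\qquad b_j\leq H_r\,\OPT,\quad j\in[K].$$
Choose $\gamma=H_r\,\OPT$ in~(\ref{risk}). Then~(\ref{recourse}) gives $[Q_j(X)-\gamma]^+\leq a_j$, and so
\[
C(X)+{\bf F}\big(Q_1(X),\dots,Q_K(X)\big)\leq C(X)+\gamma+\sum_{j\in[K]}u_ja_j\leq(H_r+H_{rK})\,\OPT.\qedhere
\]
\end{proof}

\section{Two-stage selection and spanning tree problems}
\label{secappl}

In \textsc{Selection} the feasible solutions are the $p$-element subsets of $n$ items. In \textsc{Spanning Tree} they are the spanning trees of an arbitrary connected graph with $n\geq 2$ nodes. The next corollary contains Theorems~9, 17 and~18 and Corollaries~4 and~10 of~\cite{GKZ18}, as well as the approximation result for \textsc{TSt-R Selection} from~\cite{KZ17}.

\begin{cor}
\label{cormain}
The \textsc{TSt-E}, \textsc{TSt-R} and $\textsc{TSt-CVaR}_\alpha$ versions of \textsc{Selection} and \textsc{Spanning Tree} are approximable within $2+2\ln n+\ln K$ in deterministic polynomial time. The level $\alpha\in[0,1)$ may be a part of the input.
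\end{cor}
\begin{proof}
The sets of at most $p$ items form a matroid of rank $p\leq n$, and the forests of the graph form a matroid of rank $n-1$. In both cases the bases are the feasible solutions and independence can be tested in polynomial time. It remains to apply Theorem~\ref{thmmain}.
\end{proof}

The proofs in~\cite{GKZ18} actually compare the cost with the value $L^*$ of a linear relaxation. This comparison is not needed for Corollary~\ref{cormain}, but our argument yields it too. Let $(\pmb{x},\pmb{y})$ be a fractional solution of cost at most $L^*$, and consider a scenario with $d_j>0$.
\begin{itemize}
\item For \textsc{Selection} we have $A_j=E\setminus(X\cup Y_j)$. The constraints $\sum_e(x_e+y_{ej})=p$ and $x_e+y_{ej}\leq 1$ then give $\sum_{e\in A_j}(x_e+y_{ej})\geq d_j$.
\item For \textsc{Spanning Tree} the relaxation requires $\pmb{x}+\pmb{y}_j$ to have total value at least~1 on every cut. Summing over the $d_j+1$ components of $X\cup Y_j$ gives $\sum_{e\in A_j}(x_e+y_{ej})\geq d_j/2$.
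\end{itemize}
With these inequalities in place of Observation~\ref{obsmat}(a), the proof of Lemma~\ref{lemprice} bounds the prices by $L^*$ and $2L^*$, respectively. In both cases the solution returned costs at most $2(H_r+H_{rK})L^*$.

\section{Conclusions}
\label{secconcl}

We have shown that the logarithmic approximability of the two-stage selection and spanning tree problems follows from a greedy covering argument, once each scenario is weighted by the number of elements it lacks. Table~\ref{tab} compares this proof with the original one.

\begin{table}[ht]
\centering
\small
\caption{Comparison of the two proofs, where $\sigma=\min\{1/\min_j p_j,\ 1/(1-\alpha)\}$.}
\label{tab}
\begin{tabular}{l|ll}
 & Proof in~\cite{GKZ18} & This paper\\
\hline
Problems & selection and trees, separately & any matroid\\
Algorithm & binary search, LP, random rounding & deterministic greedy\\
Feasibility & progress lemmas, Chernoff bound & augmentation property\\
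Cost & Chernoff and union bounds & Lemma~\ref{lemprice}, harmonic sum\\
Ratio for E and R & $O(\log n+\log K)$ with high probability & $2+2\ln n+\ln K$\\
Ratio for $\mathrm{CVaR}_\alpha$ & $O(\sigma(\log n+\log K))$ with high probability & $2+2\ln n+\ln K$
\end{tabular}
\end{table}

We have not tried to optimize the ratio, and it would be interesting to find its best possible value for the maximum and for CVaR. The argument depends on the augmentation property, so it does not apply to the shortest path and assignment problems, which are also studied in~\cite{GKZ18}.

\begin{thebibliography}{99}

\bibitem{C79}
V.~Chv\'atal.
A greedy heuristic for the set-covering problem.
\emph{Mathematics of Operations Research}, 4:233--235, 1979.

\bibitem{DRS05}
K.~Dhamdhere, R.~Ravi, and M.~Singh.
On two-stage stochastic minimum spanning trees.
In \emph{IPCO 2005}, Lecture Notes in Computer Science 3509. Springer, 2005.

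\bibitem{FFK06}
A.~D. Flaxman, A.~Frieze, and M.~Krivelevich.
On the random 2-stage minimum spanning tree.
\emph{Random Structures and Algorithms}, 28:24--36, 2006.

\bibitem{GKZ18}
M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski.
Two-stage combinatorial optimization problems under risk.
arXiv:1812.07826, 2018.

\bibitem{GNR09}
A.~Gupta, V.~Nagarajan, and R.~Ravi.
Thresholded covering algorithms for robust and max-min optimization.
arXiv:0912.1045, 2009.

\bibitem{GTW14}
A.~Gupta, K.~Talwar, and U.~Wieder.
Changing bases: multistage optimization for matroids and matchings.
In \emph{ICALP 2014}. arXiv:1404.3768.

\bibitem{KZ11}
A.~Kasperski and P.~Zieli\'nski.
On the approximability of robust spanning tree problems.
\emph{Theoretical Computer Science}, 412:365--374, 2011.

\bibitem{KZ17}
A.~Kasperski and P.~Zieli\'nski.
Robust recoverable and two-stage selection problems.
\emph{Discrete Applied Mathematics}, 233:52--64, 2017.

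\bibitem{PST95}
S.~A. Plotkin, D.~B. Shmoys, and \'E.~Tardos.
Fast approximation algorithms for fractional packing and covering problems.
\emph{Mathematics of Operations Research}, 20:257--301, 1995.

\bibitem{RU00}
R.~T. Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk.
\emph{Journal of Risk}, 2:21--41, 2000.

\bibitem{W82}
L.~A. Wolsey.
An analysis of the greedy algorithm for the submodular set covering problem.
\emph{Combinatorica}, 2:385--393, 1982.

\bibitem{ZGDS}
Y.~Zhou, Y.~Gu, D.~Du, and H.~Sun.
Two-stage matroid selection under distributional ambiguity and tail risk.
arXiv:2612.43634.

\end{thebibliography}

\end{document}
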